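\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\allowdisplaybreaks

\title{Restoration of Uniqueness by Strong Linear Noise in a Class of Degenerate Mean Field Games: A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

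\begin{document}
\maketitle

\begin{abstract}
We consider mean field games on $\R^n$ with dynamics affine in the state and the control, where the control acts only on the drift and reaches every direction. The running cost is strongly convex in the control, the terminal cost is strongly convex in the state, and their gradients are Lipschitz. The drift, the volatility and these gradients may depend on the distribution in any Lipschitz way, with no monotonicity or smallness. Each player is subject to a degenerate idiosyncratic noise $\kappa\sum_jS_jX\,dB^j$. We prove that all such games have a unique equilibrium for large $\kappa$ if and only if the linear flow generated by the matrices $S_j$ is intermittent, which is the case for almost every choice of them. The threshold for $\kappa$ is then independent of the horizon and of the initial distribution, and for smooth data the master equation has a unique global classical solution. For completely reducible matrices we give the criterion in algebraic form, and we find the sharp power of $\kappa$ for the strength of the terminal interaction that the noise can absorb.
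\end{abstract}

\section{Introduction}\label{sec:intro}

Mean field games (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe Nash equilibria of large populations. On short time intervals they are well posed in great generality; see Carmona--Delarue \cite{CD} and Mou--Zhang--Zhou \cite{MZZ}. On long intervals there may be several equilibria \cite{BF}, so global results need structure. For Lasry--Lions monotonicity, see Cardaliaguet--Delarue--Lasry--Lions \cite{CDLL} and Chassagneux--Crisan--Delarue \cite{CCD}. For displacement monotonicity, see Gangbo--M\'esz\'aros--Mou--Zhang \cite{GMMZ}, Bansil--M\'esz\'aros--Mou \cite{BMM} and Jackson--M\'esz\'aros \cite{JM}.

Bensoussan, Huang, Tang and Yam \cite{BHTY} solve the master equation when the volatility is affine in the state, hence unbounded and possibly degenerate. Their global theorem has two restrictions: the dynamics do not depend on the distribution, and the convexity of the costs dominates the mean field effect. In their later work \cite{BHTY2} the dynamics may depend on the distribution, provided that this dependence is again dominated by the convexity. We show that the linear part of the volatility can take the place of both restrictions, and we determine exactly when it does.

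Let $B$ be an $\ell$-dimensional Brownian motion, and let $(\F_s)$ be the augmented filtration generated by $B$ and an independent atomless $\sigma$-field $\F_0$. Fix matrices $S=(S_1,\dots,S_\ell)$ in $\R^{n\times n}$ and an intensity $\kappa\ge1$. For $x\in\R^n$, $m\in\cP_2(\R^n)$ and $v\in\R^d$, set
\begin{equation}\label{coef}
b(s,x,m,v)=b_0(s,m)+b_1(s)x+b_2(s)v,\qquad \sigma^j(s,x,m)=\sigma_0^j(s,m)+\sigma_1^j(s)x+\kappa S_jx .
\end{equation}
Given $t\in[0,T]$ and $\xi\in L^2_{\F_t}$, an equilibrium is a control $v_{t\xi}$ such that
\begin{equation}\label{MFG}
\left\{\begin{aligned}
&v_{t\xi}\in\mathop{\rm argmin}_{v\in\cL^2_\F(t,T)}J_{t\xi}(v;m):=\E\Big[\int_t^Tf(s,X^v(s),m(s),v(s))ds+g(X^v(T),m(T))\Big],\\
&dX^v=b(s,X^v,m,v)ds+\sigma(s,X^v,m)dB,\quad X^v(t)=\xi,\\
&m(s)=\cL(X^{v_{t\xi}}(s)),\quad s\in[t,T].
\end{aligned}\right.
\end{equation}
When the equilibrium flow is unique and depends only on $\mu=\cL(\xi)$, we denote it by $m^{t,\mu}$ and define the value functional
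\begin{equation}\label{value}
V(t,x,\mu):=\inf_vJ_{tx}(v;m^{t,\mu}).
\end{equation}
With $H(s,x,m,p):=\inf_v\{p\cdot b(s,x,m,v)+f(s,x,m,v)\}$, the master equation is
\begin{equation}\label{master}
\left\{\begin{aligned}
&\partial_tV+H(t,x,\mu,D_xV)+\tfrac12\Tr\big[(\sigma\sigma^\top)(t,x,\mu)D_x^2V\big]\\
&\quad+\int_{\R^n}\Big\{D_pH\big(t,y,\mu,D_xV(t,y,\mu)\big)\cdot\partial_\mu V(t,x,\mu)(y)\\
&\qquad\qquad+\tfrac12\Tr\big[(\sigma\sigma^\top)(t,y,\mu)D_y\partial_\mu V(t,x,\mu)(y)\big]\Big\}\mu(dy)=0,\\
&V(T,x,\mu)=g(x,\mu).
\end{aligned}\right.
\end{equation}

Our criterion concerns the linear flow $d\Phi=\sum_jS_j\Phi\,dB^j$, $\Phi(0)=I$. Borrowing a term from the theory of random media \cite{CM}, we call $S$ \emph{intermittent} if
\begin{equation}\label{iota}
\inf_{\tau>0}\iota(\tau)=0,\qquad\text{where}\quad\iota(\tau):=\sup_{x\ne0}\frac{\E|\Phi(\tau)x|}{(\E|\Phi(\tau)x|^2)^{1/2}} .
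\end{equation}
For geometric Brownian motion ($\ell=1$, $S_1=I$) we have $\iota(\tau)=e^{-\tau/2}$.

By \emph{data} we mean $(b_0,b_1,b_2,\sigma_0,\sigma_1,f,g,T)$. Assumptions (A1)--(A3) below ask for Lipschitz bounds, uniform surjectivity of $b_2$, and strong convexity of $f$ in $v$ and of $g$ in $x$. Assumption (A4) is a smoothness condition. Classical solutions, defined in Section~\ref{sec:master}, are required to have a Lipschitz gradient $D_xV$.

\begin{theorem}\label{thm:main}
For any matrices $S$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $S$ is intermittent.
\item[(ii)] For all data satisfying (A1)--(A3) there is $\kappa_0$ such that, for $\kappa\ge\kappa_0$, MFG \eqref{MFG} has exactly one equilibrium for every $(t,\xi)$.
\item[(iii)] For all data satisfying (A1)--(A4) there is $\kappa_0$ such that, for $\kappa\ge\kappa_0$, the master equation \eqref{master} has a classical solution on $[0,T]$.
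\end{enumerate}
In that case the classical solution is unique, and $\kappa_0$ can be chosen to depend only on $S$ and on the constants in (A1)--(A3). In particular it does not depend on $T$.
\end{theorem}

The running cost need not be convex in $x$ or separable, and the dependence of $b,\sigma,f,g$ on the distribution may be nonlinear, large and of any sign. When $S$ is completely reducible, Lemma~\ref{lem:noise} turns (i) into an algebraic condition. If it holds, Theorem~\ref{thm:rate} shows that the noise absorbs terminal interactions of strength up to $\kappa^{\beta+o(1)}$ and in general no more, where $\beta$ is given by two moment Lyapunov exponents of $\Phi$. Since $\kappa$ must be large, these results complement those of \cite{BHTY,BHTY2} and do not contain them.

The mechanism is as follows. Let $X$ and $v$ be the differences of the states and of the controls of two equilibria with the same initial condition. The convexity assumptions control the energy $\cN^2=\E|X(T)|^2+\E\int|v|^2ds$. The noise amplifies second moments at a rate of order $\kappa^2$, so $X$ must be small compared with $\cN$ outside a thin layer before $T$. This takes care of the interaction in the running cost and in the dynamics. The terminal interaction changes $D_xg$ by an amount that is bounded uniformly in $x$, so its contribution to the energy identity contains the factor $\E|X(T)|$. Intermittency gives
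\begin{equation}\label{nashintro}
\E|X(T)|\le\varepsilon(\kappa)\,\cN,\qquad\varepsilon(\kappa)\to0,
\end{equation}
and this inequality replaces monotonicity. For the converse, it is not enough that \eqref{nashintro} fails for some control: it has to fail along an optimal trajectory. We obtain this by showing that an increasing Riccati trajectory can linger near at most $n+1$ rest points.

Common noise is known to restore uniqueness in certain MFGs; see Foguen Tchuendom \cite{FT} and Delarue \cite{D19}. Nondegenerate idiosyncratic noise compensates a mild lack of monotonicity on the torus \cite{CP} or under a confining drift \cite{CCDE}. In our class, additive noise does not help. Indeed, take $n=1$, $dX=v\,ds+\sigma_0dB$, $f=v^2/2$ and $g=x^2/2-x\psi(\int y\,m(dy))$. The equilibria correspond to the roots $z$ of $(1+T-t)z=\E\xi+(T-t)\psi(z)$, whatever the constant $\sigma_0$. The closest global results that rest on a large coefficient use a strongly dissipative drift, or a dominant mixed derivative of the Hamiltonian; see Pardoux--Tang \cite{PT}, Mou--Zhang \cite{MZ} and Bansil--M\'esz\'aros \cite{BM}. Here the large term destabilizes the state in mean square. That multiplicative noise can add convexity is familiar from indefinite linear-quadratic control \cite{CLZ}, and it is visible in the Riccati equation of \cite[Section 6]{BHTY}. Strong linear noise has also been used to stabilize forward equations \cite{ACW,GV}. We are not aware of an earlier use of intermittency for the uniqueness of equilibria.

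Section~\ref{sec:FB} treats the forward-backward stochastic differential equations (FBSDEs) and the equilibria. Section~\ref{sec:V} gives the regularity of $V$, and Section~\ref{sec:master} solves the master equation. Section~\ref{sec:sharp} contains the converse and the critical exponent. Theorem~\ref{thm:main} follows from Theorems~\ref{thm:MFG}, \ref{thm:master} and \ref{thm:converse}. The proofs are in Appendices~\ref{app:FB}--\ref{app:sharp}.

\subsection{Notations}

We write $\cL(X)$ for the law of $X$, $\|X\|_p$ for its norm in $L^p(\Omega)$, and $\|X\|:=\|X\|_2$. The space $L^2_{\F_t}$ consists of the square-integrable $\F_t$-measurable vectors. The space $\cL^2_\F(t,T)$ consists of the square-integrable progressive processes, and $\mathcal S^2_\F(t,T)$ of the continuous adapted processes with square-integrable supremum. The Wasserstein distances on $\cP_2(\R^n)$ are $W_1\le W_2$. The Lions derivative of $k$ is $\partial_\mu k(m)(y)$; it is written $D_y\frac{dk}{d\nu}(m)(y)$ in \cite{BHTY}. A tilde or a hat on a random variable denotes an independent copy.

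For symmetric matrices we put $\cT\Sigma:=\sum_jS_j^\top\Sigma S_j$, so that $\E[\Phi(\tau)^\top\Sigma\Phi(\tau)]=e^{\tau\cT}\Sigma$. The flow of $dX=\kappa\sum_jS_jX\,dB^j$ from time $r$ to time $s$ is $\Phi^\kappa(r,s)$. It is independent of $\F_r$ and has the law of $\Phi(\kappa^2(s-r))$.

\section{Forward-backward systems}\label{sec:FB}

Fix constants $L\ge\lambda>0$ and $\Lambda\ge0$. Our assumptions are the following.

\medskip\noindent
\textbf{(A1)} The coefficients in \eqref{coef} are continuous. The maps $b_0,\sigma_0$ are $L$-Lipschitz in $m$ for $W_2$, the maps $b_1,b_2,\sigma_1$ are bounded by $L$, and $b_2b_2^\top\ge\lambda I$.

\medskip\noindent
\textbf{(A2)} The functions $f,g,D_xf,D_vf,D_xg$ are continuous, $D_xf$ and $D_vf$ are $L$-Lipschitz in $(x,m,v)$, and
\[
|D_xg(x,m)-D_xg(x',m')|\le L|x-x'|+LW_2(m,m')+\Lambda W_1(m,m').
\]

\noindent
\textbf{(A3)} For all values of the arguments,
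\begin{align*}
(D_vf(s,x,m,v)-D_vf(s,x,m,v'))\cdot(v-v')&\ge\lambda|v-v'|^2,\\
(D_xg(x,m)-D_xg(x',m))\cdot(x-x')&\ge\lambda|x-x'|^2.
\end{align*}

The ratios $L/\lambda$ and $\Lambda/\lambda$ are arbitrary. We keep $\Lambda$ apart from $L$ only because it will grow with $\kappa$ in Theorem~\ref{thm:rate}.

\subsection{Intermittent noises}

A \emph{block} is a minimal nonzero subspace $E\subset\R^n$ invariant under all the $S_j$. We call $S$ \emph{completely reducible} if $\R^n=E_1\oplus\dots\oplus E_r$ for some blocks $E_i$. A block $E$ is \emph{conformal} if, on $E$, all the $S_j$ are skew-symmetric for one inner product and $\sum_jS_j^2$ is a multiple of the identity. The moment Lyapunov exponents of a block are
\[
\gamma_p(E):=\lim_{\tau\to\infty}\frac1\tau\log\sup_{x\in E,\ |x|=1}\|\Phi(\tau)x\|_p,\qquad p=1,2 .
\]

\begin{lemma}\label{lem:noise}
\begin{enumerate}
\item[(i)] Every block $E$ has a Euclidean norm in which $\|\Phi(\tau)x\|_2=e^{\gamma_2\tau}|x|$ for $x\in E$, and $\sup_{x\in E,|x|=1}\|\Phi(\tau)x\|_1\ge e^{\gamma_1\tau}$.
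\item[(ii)] We have $0\le\gamma_1(E)\le\gamma_2(E)$, and $\gamma_1(E)=\gamma_2(E)$ if and only if $E$ is conformal.
\item[(iii)] A completely reducible $S$ is intermittent if and only if none of $E_1,\dots,E_r$ is conformal.
\end{enumerate}
\end{lemma}

Alternatives of the type (ii) are classical; see Arnold--Oeljeklaus--Pardoux \cite{AOP}. We give a proof in Appendix~\ref{app:noise}. The lemma shows that almost every $S$ is intermittent. If $\ell=1$, it suffices that $S_1$ has distinct eigenvalues, none on the imaginary axis. If $\ell\ge2$, almost every $S$ has $\R^n$ as its only block and $\Tr S_1\ne0$. For completely reducible intermittent $S$, we set
\begin{equation}\label{beta}
\beta:=2\min_{1\le i\le r}\Big(1-\frac{\gamma_1(E_i)}{\gamma_2(E_i)}\Big)\in(0,2].
\end{equation}

\subsection{Well-posedness of generic FBSDEs}

As in \cite[Section 2]{BHTY}, we first study a system whose coefficients are operators on $L^2(\Omega)$:
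\begin{equation}\label{FB}
\left\{\begin{aligned}
&dX=[b_2v+\mathbf B(s,X)+h_B]ds+\sum_j[\kappa S_jX+\mathbf A^j(s,X)+h_A^j]dB^j,\\
&dP=-\Big[\kappa\sum_jS_j^\top Q^j+\mathbf F(s,X,v,P,Q)+h_F\Big]ds+\sum_jQ^jdB^j,\\
&b_2^\top P+\mathbf K(s,X,v)+h_K=0,\qquad X(t)=\xi,\qquad P(T)=\mathbf G(X(T))+h_G .
\end{aligned}\right.
\end{equation}
The operators $\mathbf B,\mathbf A,\mathbf F,\mathbf K$ are assumed to send processes in $\cL^2_\F(t,T)$ to processes in $\cL^2_\F(t,T)$, and $\mathbf G$ acts on $L^2_{\F_T}$. The sources are $h=(h_B,h_A,h_F,h_K)\in\cL^2_\F(t,T)$ and $h_G\in L^2_{\F_T}$. A solution $\Theta=(X,v,P,Q)$ has $X,P\in\mathcal S^2_\F(t,T)$ and $v,Q\in\cL^2_\F(t,T)$.

\begin{condition}\label{cond}
(i) $\mathbf B,\mathbf A,\mathbf F,\mathbf K$ are $L$-Lipschitz on $L^2(\Omega)$ for each $s$, $|b_2|\le L$ and $b_2b_2^\top\ge\lambda I$.

(ii) $\E[(\mathbf K(s,X,v)-\mathbf K(s,X,v'))\cdot(v-v')]\ge\lambda\|v-v'\|^2$.

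(iii) With $\Delta X=X-X'$ and $\Delta\mathbf G=\mathbf G(X)-\mathbf G(X')$,
\[
\|\Delta\mathbf G\|\le L\|\Delta X\|+\Lambda\|\Delta X\|_1,\qquad \E[\Delta\mathbf G\cdot\Delta X]\ge\lambda\|\Delta X\|^2-\Lambda\|\Delta X\|_1^2 .
\]
\end{condition}

\begin{theorem}\label{thm:FB}
Let $S$ be intermittent. There are constants $\kappa_1,\delta,C>0$ and a function $\varepsilon(\kappa)$ tending to $0$ as $\kappa\to\infty$, all depending only on $(S,L,\lambda)$, with the following property. If Condition~\ref{cond} holds and
\begin{equation}\label{threshold}
\kappa\ge\kappa_1,\qquad\Lambda\,\varepsilon(\kappa)^2\le\delta,
\end{equation}
then FBSDEs \eqref{FB} have a unique solution for all $(t,T,\xi,h,h_G)$. The difference of two solutions satisfies
\begin{equation}\label{stab}
\sup_s\big(\|\Delta X\|^2+\kappa^{-2}\|\Delta P\|^2\big)+\int_t^T\big(\kappa^2\|\Delta X\|^2+\|\Delta v\|^2+\|\Delta P\|^2+\kappa^{-2}\|\Delta Q\|^2\big)ds\le C\kappa^2\cH^2,
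\end{equation}
where $\cH^2:=\|\Delta\xi\|^2+\|\Delta h_G\|^2+\int_t^T\|\Delta h\|^2ds$. If $S$ is also completely reducible, then for any $\beta'\in(0,\beta)$ one may take $\varepsilon(\kappa)=C(S,L,\lambda,\beta')\kappa^{-\beta'/2}$.
\end{theorem}

The proof is given in Appendix~\ref{app:generic}.

\begin{remark}
The result is not due to a damping hidden in the It\^o correction. Add $c\kappa^2X\,ds$ to the forward equation and $-c\kappa^2P\,ds$ to the backward one, with $c\ge0$ fixed. These terms have the favorable sign in Step 1 of the proof, multiply $\Phi$ by a deterministic factor in Step 2, change only constants in Step 3, and cancel in Step 4. Hence the first assertion of the theorem persists. For $\ell=1$, $S_1=I$ and $c=1/2$, the underlying flow is that of the Stratonovich noise $\kappa X\circ dB$.
\end{remark}

\subsection{Well-posedness of MFG \eqref{MFG}}

The maximum principle for MFG \eqref{MFG} leads to \eqref{FB} with zero sources and
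\begin{equation}\label{choice}
\begin{gathered}
\mathbf B=b_0(s,\cL(X))+b_1X,\qquad\mathbf A^j=\sigma_0^j(s,\cL(X))+\sigma_1^jX,\qquad\mathbf G=D_xg(X,\cL(X)),\\
\mathbf F=b_1^\top P+\sum_j(\sigma_1^j)^\top Q^j+D_xf(s,X,\cL(X),v),\qquad\mathbf K=D_vf(s,X,\cL(X),v).
\end{gathered}
\end{equation}
We call this the \emph{mean field system}. Replacing $\cL(X(s))$ by a given continuous flow $m(s)$ gives the \emph{frozen system}.

\begin{theorem}\label{thm:MFG}
Let $S$ be intermittent and let (A1)--(A3) hold. There is $\kappa_0=\kappa_0(S,L,\lambda,\Lambda)$ such that, for $\kappa\ge\kappa_0$, MFG \eqref{MFG} has exactly one equilibrium for every $(t,\xi)$. Its flow $m^{t,\mu}$ depends on $\xi$ only through $\mu=\cL(\xi)$, and
\begin{equation}\label{forget}
W_2\big(m^{t,\mu}(s),m^{t,\mu'}(s)\big)\le C\kappa\,e^{-c(s-t)}W_2(\mu,\mu'),\qquad t\le s\le T,
\end{equation}
where $C,c>0$ depend only on $(S,L,\lambda)$.
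\end{theorem}

The proof is given in Appendix~\ref{app:MFG}.

\section{Regularity of the value functional}\label{sec:V}

We now add smoothness of the same order as in \cite{BHTY}. The bounds in the next assumption are unrelated to $L$ and have no influence on $\kappa_0$.

\medskip\noindent
\textbf{(A4)} The second and third derivatives of $f$ in $(x,v)$ and of $g$ in $x$ exist and are bounded and jointly continuous. So are $\partial_\mu k$ and $D_y\partial_\mu k$ for $k\in\{b_0,\sigma_0,D_xf,D_vf,D_xg\}$. For $k\in\{f,g\}$, these two derivatives exist, are jointly continuous, and are bounded by a multiple of $1+|x|+|v|+W_2(m,\delta_0)$.

\begin{theorem}\label{thm:V}
Let $S$ be intermittent, let (A1)--(A4) hold, and let $\kappa\ge\kappa_0$. Then $V$, $D_xV$, $D_x^2V$, $\partial_\mu V$ and $D_y\partial_\mu V$ exist and are jointly continuous. For a constant $C$ depending on $S$, $\kappa$ and the data,
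\begin{equation}\label{growth}
\begin{aligned}
|D_xV(t,x,\mu)-D_xV(t,x',\mu')|&\le C\big(|x-x'|+W_2(\mu,\mu')\big),\\
|\partial_\mu V(t,x,\mu)(y)|+|D_y\partial_\mu V(t,x,\mu)(y)|&\le C\big(1+|x|+W_2(\mu,\delta_0)\big).
\end{aligned}
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:V}, uses the Jacobian and Hessian flows as in \cite{BLPR,CCD,BHTY}, with Theorem~\ref{thm:FB} supplying their solvability.

\section{Master equation}\label{sec:master}

A \emph{classical solution} of \eqref{master} is a function that has the continuity properties and the bounds stated in Theorem~\ref{thm:V}, has a jointly continuous time derivative, and satisfies \eqref{master} at every point.

\begin{theorem}\label{thm:master}
Let $S$ be intermittent, let (A1)--(A4) hold, and let $\kappa\ge\kappa_0(S,L,\lambda,\Lambda)$. Then, whatever the horizon $T$, the functional \eqref{value} is a classical solution of \eqref{master}, and there is no other.
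\end{theorem}

The proof is given in Appendix~\ref{app:master}.

\section{Necessity of intermittency and the critical interaction}\label{sec:sharp}

The counterexamples are smooth games of the form
\begin{equation}\label{model}
T=1,\quad b=v\in\R^n,\quad\sigma^j=\kappa S_jx,\quad f=\tfrac12|v|^2,\quad g(x,m)=\tfrac12|x|^2-\psi\Big(\int\phi\,dm\Big)\phi(x).
\end{equation}
Here $\phi(x)=\sqrt{1+|x|^2}$, or $\phi(x)=e\cdot x$ with $|e|=1$. The function $\psi:\R\to[0,\frac12]$ is smooth and nondecreasing, and $\psi'$ has compact support. Since $|D\phi|\le1$ and $0\le D^2\phi\le I$, Assumptions (A1)--(A4) hold with $\lambda=\frac12$, $\Lambda=\sup\psi'$, and $L$ independent of $\psi$.

\begin{theorem}\label{thm:converse}
Suppose that $S$ is not intermittent. There are $\phi$ and $\psi$, independent of $\kappa$, such that for every large $\kappa$ the game \eqref{model} has two equilibria with different laws from some deterministic initial condition $(t_\kappa,x_\kappa)$. For these $\kappa$, its master equation has no classical solution on $[0,1]$.
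\end{theorem}

\begin{theorem}\label{thm:rate}
Let $S$ be completely reducible and intermittent, and let $\beta$ be given by \eqref{beta}.
\begin{enumerate}
\item[(i)] For all $L,\lambda$ and $\beta'<\beta$ there is $\kappa_2$ such that Theorems~\ref{thm:MFG}, \ref{thm:V} and \ref{thm:master} hold with the condition $\kappa\ge\kappa_0$ replaced by $\kappa\ge\kappa_2$ and $\Lambda\le\kappa^{\beta'}$.
\item[(ii)] There are $L,\lambda,C$, depending only on $S$, such that for every large $\kappa$ some data satisfying (A1)--(A4) with $\Lambda\le C\kappa^\beta$ give two equilibria from the same initial condition.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:sharp}.

\begin{example}
Let $n=2$, $\ell=1$ and $S_1=\left(\begin{smallmatrix}\alpha&-\omega\\ \omega&\alpha\end{smallmatrix}\right)$. Then $|\Phi(\tau)x|=|x|\exp\big(\alpha B(\tau)+\frac12(\omega^2-\alpha^2)\tau\big)$, so $\gamma_1=\omega^2/2$ and $\gamma_2=(\alpha^2+\omega^2)/2$. Statements (ii) and (iii) of Theorem~\ref{thm:main} hold exactly when $\alpha\ne0$, and then $\beta=2\alpha^2/(\alpha^2+\omega^2)$. All these noises with $\alpha^2+\omega^2=1$ have the same mean square growth, so that growth alone does not decide the question.
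\end{example}

\begin{remark}
Mere convexity of $g$ would not suffice in (A3). Take $n=1$, $dX=v\,ds+\kappa X\,dB$, $f=v^2/2$ and $g=-x\psi(\int y\,m(dy))$. The equilibria correspond to the roots of $z=\E\xi+(T-t)\psi(z)$, which does not involve $\kappa$.
\end{remark}

\appendix

\section{Proof of Statements in Section~\ref{sec:FB}}\label{app:FB}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

For (i) and (ii) we restrict all matrices to $E$.

(i) Apply Brouwer's theorem to $\Sigma\mapsto(\Sigma+\cT\Sigma)/\Tr(\Sigma+\cT\Sigma)$ on the nonnegative matrices of trace one. This gives $\Sigma\ge0$, $\Sigma\ne0$, with $\cT\Sigma=2\gamma\Sigma$. If $\Sigma x=0$, then $\sum_j\Sigma S_jx\cdot S_jx=0$. Hence $\ker\Sigma$ is invariant, and $\Sigma>0$. In the norm defined by $\Sigma$ we have $\|\Phi(\tau)x\|_2=e^{\gamma\tau}|x|$, so $\gamma=\gamma_2$. By independence of increments, $\tau\mapsto\sup_{|x|=1}\|\Phi(\tau)x\|_1$ is submultiplicative. So the limit defining $\gamma_1$ exists and is an infimum.

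(ii) Since $\E\Phi(\tau)=I$, we have $0\le\gamma_1\le\gamma_2$. If $E$ is conformal, It\^o's formula shows that $|\Phi(\tau)x|$ is deterministic in the corresponding norm, so $\gamma_1=\gamma_2$.

Conversely, let $\gamma_1=\gamma_2$. Put $U(\tau)=e^{-\gamma_2\tau}\Phi(\tau)$ and use the norm of (i). There is a unit vector $x$ with $\|U(1)x\|_1=\|U(1)x\|_2=1$, so $|U(1)x|=1$ a.s. The martingale $|U(\tau)x|^2$ is therefore equal to $1$ on $[0,1]$. The function $\E|U(\tau)x|^4$ is analytic, because the fourth moments solve a linear differential equation with constant coefficients. Hence $|U(\tau)x|=1$ a.s.\ for all $\tau$.

Let $\mathcal Z$ be the set of unit vectors with this property. If $y\in\mathcal Z$, the Markov property gives $U(\tau)y\in\mathcal Z$ a.s. The diffusion coefficients $S_jU(\tau)y$ must then lie in the span of $\mathcal Z$. Letting $\tau\to0$, we see that this span is invariant, so it is $E$. Thus $U$ is bounded by a deterministic constant. In Stratonovich form,
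\[
dU=S_0U\,d\tau+\sum_jS_jU\circ dB^j,\qquad S_0:=-\tfrac12\sum_jS_j^2-\gamma_2I .
\]
By the support theorem \cite{SV}, the paths obtained on replacing $B$ by a piecewise linear function lie in the support of $U$, so they obey the same bound. (One may cut off the coefficients outside a large ball.) Taking the zero function, we find that $e^{\tau S_0}$ is bounded for $\tau\ge0$. Taking steep functions on short intervals, we find that the group generated by the $e^{uS_j}$, $u\in\R$, $j\ge1$, is bounded. A bounded group preserves an inner product. In that inner product $S_1,\dots,S_\ell$ are skew-symmetric, so $S_0$ is symmetric, and $S_0\le0$. Taking the trace of $\cT\Sigma=2\gamma_2\Sigma$ in the same inner product gives $\Tr(\Sigma S_0)=0$. Hence $S_0=0$, and $E$ is conformal.

(iii) Intermittency does not depend on the choice of norm. A conformal block keeps $\iota$ away from zero. If there is none, make the $E_i$ orthogonal and give them the norms of (i). Then $\iota(\tau)\le\sum_ie^{(\gamma_1(E_i)-\gamma_2(E_i))\tau+o(\tau)}\to0$. \qed

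\subsection{Proof of Theorem~\ref{thm:FB}}\label{app:generic}

A nonzero vector killed by all the $S_j$ would give $\iota\equiv1$. Hence there is $a>0$ with
\begin{equation}\label{expand}
\sum_j|S_jx|^2\ge8a|x|^2,\qquad x\in\R^n .
\end{equation}
In Steps 1--5, the symbols $X,v,P,Q,\xi,h,h_G$ denote the differences between two solutions and between their data. Put
\[
\cN^2:=\|X(T)\|^2+\int_t^T\|v\|^2ds,\qquad\cM:=\cN+\kappa\cH .
\]
Constants $C$ depend only on $(S,L,\lambda)$, and constants $C_\tau$ also on $\tau$. We take $\kappa$ large in terms of $(S,L,\lambda)$.

\medskip\noindent\emph{Step 1: the state is concentrated near $T$.} We use It\^o's formula, \eqref{expand}, the inequality $|p+q|^2\ge\frac12|p|^2-|q|^2$ and Young's inequality to get
\begin{align*}
\frac d{ds}\|X\|^2&\ge4a\kappa^2\|X\|^2-C\|X\|\,\|v\|-C\big(\|X\|^2+\|h\|^2\big)\\
&\ge2a\kappa^2\|X\|^2-C\big(\kappa^{-2}\|v\|^2+\|h\|^2\big).
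\end{align*}
The integral over $[t,T]$ of the last bracket is at most $\kappa^{-2}\cM^2$. Gronwall's lemma on $[s,T]$ bounds $\|X(s)\|^2$, and integration over $[t,s]$ then gives
\begin{equation}\label{hardy}
\|X(s)\|^2+\kappa^2\int_t^s\|X\|^2dr\le C\big(e^{-2a\kappa^2(T-s)}+\kappa^{-2}\big)\cM^2,\qquad s\in[t,T].
\end{equation}
Only the forward equation has been used.

\medskip\noindent\emph{Step 2: the terminal state is small in $L^1$.} For $r\ge t$, the process $D(s)=X(s)-\Phi^\kappa(r,s)X(r)$ vanishes at $r$ and satisfies
\[
\frac d{ds}\|D\|^2\le C\kappa^2\|D\|^2+C\big(\kappa^{-2}\|v\|^2+\|X\|^2+\|h\|^2\big).
\]
By \eqref{hardy} and Gronwall's lemma,
\begin{equation}\label{duhamel}
\|X(s)-\Phi^\kappa(r,s)X(r)\|\le C_\tau\kappa^{-1}\cM\qquad\text{if }0\le\kappa^2(s-r)\le\tau .
\end{equation}
Let $r_\tau=\max(t,T-\tau/\kappa^2)$ and $Y=\Phi^\kappa(r_\tau,T)X(r_\tau)$. If $r_\tau>t$, conditioning on $\F_{r_\tau}$ and Jensen's inequality give $\|Y\|_1\le\iota(\tau)\|Y\|$, and $\|Y\|\le\cN+C_\tau\cM/\kappa$ by \eqref{duhamel}. If $r_\tau=t$, then $\|Y\|\le C_\tau\|\xi\|\le C_\tau\cM/\kappa$. In both cases $\|X(T)\|_1\le(\iota(\tau)+C_\tau/\kappa)\cM$, where we may assume $C_\tau\ge1$. With $\varepsilon(\kappa):=\inf_\tau(\iota(\tau)+C_\tau/\kappa)$ we obtain
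\begin{equation}\label{nash}
\|X(T)\|_1\le\varepsilon(\kappa)\cM,\qquad\varepsilon(\kappa)\ge\kappa^{-1}.
\end{equation}
Intermittency implies $\varepsilon(\kappa)\to0$. The next two steps use nothing about $\varepsilon$ except \eqref{nash}.

\medskip\noindent\emph{Step 3: the adjoint processes.} Assume $\Lambda\varepsilon^2\le\delta\le1$. Then $\Lambda\varepsilon\le\delta\kappa$, so Condition~\ref{cond}(iii) gives $\|P(T)\|\le(C+\delta\kappa)\cM$. The algebraic equation in \eqref{FB} and $b_2b_2^\top\ge\lambda I$ give
\begin{equation}\label{Pest}
\int_t^T\|P\|^2ds\le C\cM^2 .
\end{equation}
By It\^o's formula,
\[
\tfrac12\|Q\|^2\le\frac d{ds}\|P\|^2+C\kappa^2\|P\|^2+C\big(\|X\|^2+\|v\|^2+\|h\|^2\big).
\]
We first integrate this using \eqref{Pest}, and then apply Gronwall's lemma to it on $[r_\tau,T]$. The results are
\begin{equation}\label{Qest}
\sup_s\|P\|^2+\int_t^T\|Q\|^2ds\le C\kappa^2\cM^2,\qquad\int_{r_\tau}^T\|Q\|^2ds\le C_\tau(1+\delta\kappa)^2\cM^2 .
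\end{equation}
Split the next integral at $r_\tau$ and use \eqref{hardy} and \eqref{Qest} on each part:
\begin{equation}\label{XQ}
\int_t^T\|X\|\,\|Q\|ds\le\big(Ce^{-a\tau}+C_\tau(\kappa^{-1}+\delta)\big)\cM^2 .
\end{equation}

\noindent\emph{Step 4: duality.} In It\^o's formula for $P\cdot X$ the terms containing $\kappa$ cancel, and
\begin{multline*}
\E[(\Delta\mathbf G+h_G)\cdot X(T)]+\E\int_t^T(\Delta\mathbf K+h_K)\cdot v\,ds\\
=\E[P(t)\cdot\xi]+\E\int_t^T\big[P\cdot(\Delta\mathbf B+h_B)+Q\cdot(\Delta\mathbf A+h_A)-X\cdot(\Delta\mathbf F+h_F)\big]ds .
\end{multline*}
By the preceding estimates, the terms containing $\xi$, $h$ or $h_G$ are at most $C\kappa\cH\cM$. Condition~\ref{cond} and \eqref{hardy}--\eqref{XQ} therefore yield
\begin{align*}
\lambda\cN^2&\le\Lambda\|X(T)\|_1^2+C\int_t^T\|X\|\big(\|X\|+\|v\|+\|P\|+\|Q\|\big)ds+C\kappa\cH\cM\\
&\le\big(Ce^{-a\tau}+C_\tau(\kappa^{-1}+\delta)\big)\cM^2+C\kappa\cH\cM .
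\end{align*}
Choose $\tau$, and then $\delta$ and $\kappa_1$, so that the coefficient of $\cM^2$ is at most $\lambda/4$. It follows that $\cM\le C\kappa\cH$. Together with \eqref{hardy}, \eqref{Pest} and \eqref{Qest}, this proves \eqref{stab} and uniqueness.

\medskip\noindent\emph{Step 5: the rate.} Let $S$ be completely reducible. Fix a block $E=E_i$ with the norm of Lemma~\ref{lem:noise}, so that $0\le\gamma_1<\gamma_2$. Let $X^E$ be the component of $X$ in $E$. By \eqref{duhamel}, for integers $k\ge0$,
\[
X^E(r_k)=\Phi^\kappa(r_{k+1},r_k)X^E(r_{k+1})+e_k,\qquad\|e_k\|\le C\cM/\kappa,
\]
where $e_k$ is $\F_{r_k}$-measurable. Let $K$ be the first integer such that $r_K=t$ or $e^{\gamma_2K}\ge\kappa$. Then $\|X^E(r_K)\|\le C\cM/\kappa$. This is clear if $r_K=t$. Otherwise it follows by iterating $e^{\gamma_2}\|X^E(r_{k+1})\|\le\|X^E(r_k)\|+C\cM/\kappa$ for $k<K$. Now
\[
X^E(T)=\Phi^\kappa(r_K,T)X^E(r_K)+\sum_{k<K}\Phi^\kappa(r_k,T)e_k,
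\]
and in each term the matrix is independent of the vector. For every $\eta>0$ we get
\[
\|X^E(T)\|_1\le C_\eta(K+1)e^{(\gamma_1+\eta)K}\cM/\kappa,\qquad K\le1+\gamma_2^{-1}\log\kappa .
\]
Summing over the blocks gives \eqref{nash} with $\varepsilon(\kappa)=C_{\beta'}\kappa^{-\beta'/2}$.

\medskip\noindent\emph{Step 6: existence.} We use the continuation method of Hu and Peng \cite{HP}. Let $\mathbf C_1=(\mathbf B,\mathbf A,\mathbf F,\mathbf K,\mathbf G)$, $\mathbf C_0=(0,0,0,\lambda v,\lambda X)$ and $\mathbf C_\theta=(1-\theta)\math\mathbf C_0+\theta\mathbf C_1$. Each $\mathbf C_\theta$ satisfies Condition~\ref{cond} with the same constants. For $\theta=0$, \eqref{FB} is the optimality system for the functional
\[
\E\Big[\frac\lambda2|X(T)|^2+h_G\cdot X(T)+\int_t^T\Big(\frac\lambda2|v|^2+h_K\cdot v+h_F\cdot X\Big)ds\Big].
\]
This functional of $v$ is continuous and strongly convex, so the system is solvable for all sources. Suppose that the same holds for some $\theta$, and let $\Theta_\theta(k)$ be the solution with sources $k$. A fixed point of
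\[
k\mapsto(h,h_G)+\eta\,(\mathbf C_1-\mathbf C_0)(\Theta_\theta(k))
\]
gives a solution for $\theta+\eta$. By \eqref{stab}, this map is a contraction for $0\le\eta\le\eta_0$, with $\eta_0>0$ independent of $\theta$. We reach $\theta=1$ in finitely many steps. \qed

\subsection{Proof of Theorem~\ref{thm:MFG}}\label{app:MFG}

For the coefficients \eqref{choice}, Assumptions (A2) and (A3) give
\[
\E[\Delta\mathbf G\cdot\Delta X]\ge\lambda\|\Delta X\|^2-\big(L\|\Delta X\|+\Lambda\|\Delta X\|_1\big)\|\Delta X\|_1\ge\frac\lambda2\|\Delta X\|^2-\Big(\Lambda+\frac{L^2}{2\lambda}\Big)\|\Delta X\|_1^2 .
\]
The other requirements of Condition~\ref{cond} are immediate. So the mean field system and all frozen systems satisfy it, with a fixed multiple of $L$, with $\lambda/2$, and with $\Lambda+L^2/(2\lambda)$. Choose $\kappa_0$ so that \eqref{threshold} holds for these constants whenever $\kappa\ge\kappa_0$.

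Fix a continuous flow $m$. The functional $J=J_{t\xi}(\cdot\,;m)$ has the Lipschitz gradient $J'(v)=b_2^\top P+D_vf$, where $P$ solves the backward equation along $(X^v,v)$. For two controls, \eqref{hardy} holds with $\cH=0$, and hence
\[
\langle J'(v)-J'(v'),\Delta v\rangle=\E\Big[\Delta D_xg\cdot\Delta X(T)+\int_t^T\big(\Delta D_xf\cdot\Delta X+\Delta D_vf\cdot\Delta v\big)ds\Big]\ge(\lambda-C/\kappa)\cN^2 .
\]
After increasing $\kappa_1$, the functional $J$ is strictly convex. So a control is optimal if and only if it solves the frozen system, and it is an equilibrium if and only if it solves the mean field system. Theorem~\ref{thm:FB} gives existence and uniqueness.

The solution of the frozen system from a deterministic $(s,x)$ is adapted to the increments of $B$ after $s$, because Theorem~\ref{thm:FB} also holds in their filtration. Hence $u^m(s,x):=P(s)$ is deterministic. By \eqref{stab} it is Lipschitz in $x$. Approximating initial values by simple random variables, we find that every solution of the frozen system satisfies
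\begin{equation}\label{feedback}
P(s)=u^m(s,X(s)),\qquad v(s)=\widehat v(s,X(s),m(s),P(s)).
\end{equation}
Here $\widehat v(s,x,m,p)$ is the minimizer in $H$, which is Lipschitz in $(x,m,p)$. The first identity and the $L^2$-continuity of $X$ and $P$ show that $u^m$ is right-continuous in $s$, hence measurable. The optimal state thus solves an SDE with Lipschitz coefficients, and its law depends only on $m$ and $\cL(\xi)$. Consequently an equilibrium flow for $\xi$ is an equilibrium flow for every initial value with the same law.

Finally, let $X$ be the difference of two equilibrium states, and put $I(r)=\int_r^T\|X\|^2ds$. Applying \eqref{stab} on $[r,T]$ gives $I(r)\le C\|X(r)\|^2=-CI'(r)$, and $\|X(s)\|^2\le C\kappa^2\|X(r)\|^2$ for $s\ge r$. The first inequality yields $I(r)\le Ce^{-(r-t)/C}\|X(t)\|^2$. For $s\ge t+1$, average the second over $r\in[s-1,s]$; for $s<t+1$, take $r=t$. An optimal coupling of the initial laws gives \eqref{forget}. \qed

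\section{Proof of Theorem~\ref{thm:V}}\label{app:V}

Here $\kappa$ is fixed, and constants may depend on it and on all the data. Let $\Theta^\xi$ solve the mean field system from $(t,\xi)$, and put $m=m^{t,\mu}$. Let $\Theta^x$ solve the system frozen at $m$ from $(t,x)$. Then $\Theta^\xi=\Theta^x|_{x=\xi}$. We measure solutions in the norm on the left of \eqref{stab}. In this norm $\Theta^\xi$ is Lipschitz in $\xi$. A change of flow perturbs the frozen system by sources bounded by $CW_2(m(s),m'(s))$. Hence $\Theta^x$ is Lipschitz in $(x,\mu)$, with norm at most $C(1+|x|+W_2(\mu,\delta_0))$.

\medskip\noindent\emph{Step 1: Jacobian flows.} Under (A4), the operators \eqref{choice} and their frozen versions are G\^ateaux differentiable on $L^2$. Passing to the limit in difference quotients shows that their derivatives satisfy Condition~\ref{cond} with the same constants. So Theorem~\ref{thm:FB} applies to both linearized systems.

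Let $\dot\Theta$ solve the mean field system linearized along $\Theta^\xi$, with initial value $\eta$. By dominated convergence, $\Theta^\xi+\epsilon\dot\Theta$ solves the nonlinear system from $\xi+\epsilon\eta$ up to sources of size $o(\epsilon)$. By \eqref{stab}, $\dot\Theta$ is the derivative of $\Theta^\xi$ in the direction $\eta$. In the same way $D_x\Theta^x$ exists and solves the linearized frozen system.

By \eqref{feedback}, $|v^x-v^{x'}|\le C|X^x-X^{x'}|$. Standard estimates for SDEs then bound the difference quotients of $\theta^x:=(X^x,v^x)$, and so $D_x\theta^x$, in $L^8(\Omega)$ uniformly in time.

\medskip\noindent\emph{Step 2: Hessian flows.} Fix two coordinates $i,k$. Let $\Theta_{ik}$ solve the linearized frozen system with zero initial value and sources
\[
(h_F,h_K)=D^3f(\theta^x)[\partial_i\theta^x,\partial_k\theta^x],\qquad h_G=D_x^3g(X^x(T))[\partial_iX^x(T),\partial_kX^x(T)],
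\]
where $D$ is the derivative in $(x,v)$ and the arguments $s,m$ are omitted. These sources are bounded in $L^4$. Insert $\partial_i\Theta^x+\epsilon\Theta_{ik}$ into the system linearized along $\Theta^{x+\epsilon e_k}$. The error in the running terms is
\[
\big(D^2f(\theta^{x+\epsilon e_k})-D^2f(\theta^x)\big)(\partial_i\theta^x+\epsilon\theta_{ik})-\epsilon D^3f(\theta^x)[\partial_i\theta^x,\partial_k\theta^x].
\]
The part containing $\theta_{ik}$ is $o(\epsilon)$ in $L^2$ by dominated convergence. The rest, divided by $\epsilon$, tends to zero in measure and is bounded in $L^4$, so it tends to zero in $L^2$. The terminal error has the same form. By \eqref{stab}, $\partial_k\partial_i\Theta^x=\Theta_{ik}$, and its norm is bounded.

Since $v^x$ is a critical point of $J_{tx}(\cdot\,;m)$, the chain rule and duality with the backward equation give
\begin{equation}\label{DV}
D_xV(t,x,\mu)=P^x(t),\qquad D_x^2V(t,x,\mu)=D_xP^x(t).
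\end{equation}
This proves the first line of \eqref{growth}.

\medskip\noindent\emph{Step 3: derivatives in the distribution.} Let $m^\epsilon$ be the equilibrium flow from $\xi+\epsilon\eta$. The minimizer of $J_{tx}(\cdot\,;m^\epsilon)$ lies within $O(\epsilon)$ of $v^x$, and this functional has a Lipschitz gradient. Hence
\[
V(t,x,\cL(\xi+\epsilon\eta))=J_{tx}(v^x;m^\epsilon)+O(\epsilon^2).
\]
Differentiate the right side, and use duality with $(P^x,Q^x)$ to express the variation of the state. With $\pi=ds+\delta_T$ on $[t,T]$, the result is
\begin{equation}\label{dV}
\frac d{d\epsilon}\Big|_{\epsilon=0}V(t,x,\cL(\xi+\epsilon\eta))=\E\int\varphi_s(X^\xi(s))\cdot\dot X(s)\,\pi(ds).
\end{equation}
Here $\varphi_T(y)=\E[\partial_\mu g(X^x(T),m(T))(y)]$, and for $s<T$,
\[
\varphi_s(y)=\E\Big[\partial_\mu f(s,X^x,m,v^x)(y)+\partial_\mu b_0(s,m)(y)^\top P^x+\sum_j\partial_\mu\sigma^j_0(s,m)(y)^\top Q^{x,j}\Big].
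\]
By (A4), $\varphi_s$ is $C^1$, and the norm of $\sup_y(|\varphi_s|+|D\varphi_s|)$ in $L^2(\pi)$ is at most $C(1+|x|+W_2(\mu,\delta_0))$.

For $y\in\R^n$, let $Y^y$ be the forward component of the matrix-valued solution of the linearized mean field system with zero initial value and sources
\[
h^y_k(s)=\widetilde\E\Big[\partial_\mu k\big(s,X^\xi(s),m(s),v^\xi(s)\big)\big(\widetilde X^y(s)\big)\,D_y\widetilde X^y(s)\Big].
\]
The choices $k=b_0,\sigma_0,D_xf,D_vf,D_xg$ give $h_B,h_A,h_F,h_K,h_G$ respectively. By Steps 1 and 2, $h^y$ is $C^1$ in $y$, and
\[
D_yh^y_k=\widetilde\E\Big[D_y\partial_\mu k(\widetilde X^y)\big[D_y\widetilde X^y,D_y\widetilde X^y\big]+\partial_\mu k(\widetilde X^y)D_y^2\widetilde X^y\Big].
\]
Both $h^y$ and $D_yh^y$ are bounded. The solution operator is linear, bounded and independent of $y$. So $Y^y$ is $C^1$ in $y$, and $Y^y$ and $D_yY^y$ have bounded norms.

The process $D_x\Theta^x|_{x=\xi}\,\eta$ solves the linearized frozen system along $\Theta^\xi$. Therefore $\dot\Theta-D_x\Theta^x|_{x=\xi}\,\eta$ solves the linearized mean field system with zero initial value and sources $\widehat\E[h^{\widehat\xi}\widehat\eta]$. By linearity, $\dot X=D_xX^x|_{x=\xi}\,\eta+\widehat\E[Y^{\widehat\xi}\widehat\eta]$. Hence \eqref{dV} equals $\E[\partial_\mu V(t,x,\mu)(\xi)\cdot\eta]$, where
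\begin{equation}\label{dmuV}
\partial_\mu V(t,x,\mu)(y):=\E\int\Big[D_yX^y(s)^\top\varphi_s(X^y(s))+Y^y(s)^\top\varphi_s(X^\xi(s))\Big]\pi(ds).
\end{equation}
This expression can be differentiated in $y$ under the integral, by the regularity of $\varphi_s$, $X^y$ and $Y^y$. The second line of \eqref{growth} follows.

\medskip\noindent\emph{Step 4: continuity.} Let $(t_k,x_k,\mu_k,y_k)\to(t,x,\mu,y)$, and choose $\F_0$-measurable $\xi_k\to\xi$ in $L^2$ with laws $\mu_k$ and $\mu$. In all the systems above, the forward drift is bounded in $\cL^2_\F$, and the forward diffusion coefficient is bounded in $L^2(\Omega)$ uniformly in time. So the forward components move by $O(|t_k-t|^{1/2})$ in $L^2$ between $t_k$ and $t$, and we may compare the systems on $[\max(t_k,t),T]$.

Insert the limit solution into the $k$-th system and apply \eqref{stab}. This gives first the convergence of $\Theta^\xi$, $\Theta^x$ and $\Theta^y$. The coefficients of the linearized systems then converge boundedly in measure. Dominated convergence gives, in turn, the convergence of the Jacobian flows, of the Hessian flows (whose sources are bounded in $L^4$), and of $Y^y$ and $D_yY^y$.

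The integrands of \eqref{dmuV} and of its $y$-derivative converge in measure and are bounded in $L^2(\pi\otimes\mathbb P)$. So $\partial_\mu V$ and $D_y\partial_\mu V$ are jointly continuous. In particular \eqref{dV} is a Fr\'echet derivative, and \eqref{dmuV} is the Lions derivative. For \eqref{DV}, use in addition $P^x(t)=\E P^x(t')+O(|t'-t|^{1/2})$ for $t'\ge t$, and the same relation for $D_xP^x$. The continuity of $V$ follows from that of $(X^x,v^x,m)$ and the moment bounds given by \eqref{feedback}. \qed

\section{Proof of Theorem~\ref{thm:master}}\label{app:master}

We use the chain rule of \cite[Theorem 5.99]{CD}. Suppose that $\partial_\mu k$ and $D_y\partial_\mu k$ are continuous and bounded in $y$, locally uniformly in the measure. If $dX=b_sds+\sigma_sdB$ with $X(t)\in L^2$ and $\E\int(|b_s|^2+|\sigma_s|^4)ds<\infty$, then, with $m(s)=\cL(X(s))$ and in integrated form,
\begin{equation}\label{chain}
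\frac d{ds}k(m(s))=\E\Big[\partial_\mu k(m(s))(X(s))\cdot b_s+\tfrac12\Tr\big(\sigma_s\sigma_s^\top D_y\partial_\mu k(m(s))(X(s))\big)\Big].
\end{equation}
We apply it only to McKean--Vlasov SDEs with Lipschitz coefficients. For these it extends to square-integrable initial values, by truncating the initial value and using $L^2$-stability.

\medskip\noindent\emph{Existence.} By uniqueness, the restriction of $m=m^{t,\mu}$ to $[s,T]$ is $m^{s,m(s)}$. Hence $V(s,\cdot,m(s))$ is the value function of the frozen problem. By \eqref{feedback} and \eqref{DV}, both $X^x$ and $X^\xi$ use the feedback $\widehat v(s,\cdot,m(s),D_xV(s,\cdot,m(s)))$. For $t'>t$, dynamic programming gives
\begin{align*}
V(t,x,\mu)-V(t',x,\mu)={}&\E\int_t^{t'}f(s,X^x,m,v^x)ds+\E\big[V(t',X^x(t'),m(t'))-V(t',x,m(t'))\big]\\
&+\big[V(t',x,m(t'))-V(t',x,\mu)\big].
\end{align*}
Apply It\^o's formula to the second term and \eqref{chain} to the third. Divide by $t'-t$ and let $t'\downarrow t$. By Theorem~\ref{thm:V}, the right derivative of $V$ in $t$ exists and satisfies \eqref{master}. The other terms of \eqref{master} are jointly continuous, because the integrand is continuous and grows at most quadratically in $y$. A continuous function with a continuous right derivative is $C^1$, so $V$ is a classical solution.

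\medskip\noindent\emph{Uniqueness.} Let $W$ be a classical solution. Solve from $(t,\xi)$ the McKean--Vlasov SDE with feedback $\widehat v(s,x,m,D_xW(s,x,m))$. Its coefficients are Lipschitz; call its flow of laws $\bar m$. By \eqref{chain} and \eqref{master}, the function $w(s,x)=W(s,x,\bar m(s))$ is $C^{1,2}$, has a bounded Hessian, and solves
\[
\partial_sw+H(s,x,\bar m(s),D_xw)+\tfrac12\Tr\big[(\sigma\sigma^\top)(s,x,\bar m(s))D_x^2w\big]=0,\qquad w(T,\cdot)=g(\cdot,\bar m(T)).
\]
It\^o's formula gives $J_{t\zeta}(v;\bar m)\ge\E w(t,\zeta)$ for every $\zeta\in L^2_{\F_t}$ and every control, with equality for the feedback above. Taking $\zeta=\xi$ shows that $\bar m$ is an equilibrium flow, so $\bar m=m^{t,\mu}$. Taking $\zeta=x$ then gives $W(t,x,\mu)=V(t,x,\mu)$. \qed

\section{Proof of Statements in Section~\ref{sec:sharp}}\label{app:sharp}

\subsection{Two lemmas on the model game}

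Fix an initial condition $(t,x_0)$ for the dynamics in \eqref{model}. For a state $X$ with control $v$, put $\cN(X)^2=\|X(1)\|^2+\int_t^1\|v\|^2ds$, and let $\langle\cdot,\cdot\rangle$ be the associated inner product. For $\theta\in\{0,\frac12\}$, let $X^\theta$ minimize the strongly convex functional $\frac12\cN(X)^2-\theta\,\E\phi(X(1))$, and set $F_\theta=\E\phi(X^\theta(1))$. If
\begin{equation}\label{two}
\psi(F_0)=0\qquad\text{and}\qquad\psi(F_{1/2})=\tfrac12,
\end{equation}
then $X^0$ and $X^{1/2}$ are equilibrium states of \eqref{model}, and their laws differ. We therefore need a lower bound on $F_{1/2}-F_0$.

\begin{lemma}\label{lem:gap}
For every nonzero controlled state $Z$ with $Z(t)=0$,
\[
F_{1/2}-F_0\ge\frac19\Big(\frac{\E[D\phi(X^0(1))\cdot Z(1)]}{\cN(Z)}\Big)^2 .
\]
\end{lemma}

\begin{proof}
The first order conditions are $\langle X^\theta,Z\rangle=\theta\,\E[D\phi(X^\theta(1))\cdot Z(1)]$. Let $\Delta=X^{1/2}-X^0$. Since $D\phi$ is $1$-Lipschitz, they give $|\E[D\phi(X^0(1))\cdot Z(1)]|\le3\cN(\Delta)\cN(Z)$. They also give $\langle X^0,\Delta\rangle=0$. Hence, by the optimality of $X^{1/2}$,
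\[
\cN(\Delta)^2=\cN(X^{1/2})^2-\cN(X^0)^2\le F_{1/2}-F_0 .\qedhere
\]
\end{proof}

For the rest of this subsection, assume \eqref{expand} and let $\kappa$ be large. Constants depend only on $S$. We use the backward time $\tau=\kappa^2(1-s)\in[0,\kappa^2]$. The linear-quadratic problem $\theta=0$ has the value $\frac12\kappa^2R(\tau)x\cdot x$ and the optimal feedback $v=-\kappa^2R(\tau)X$, where
\begin{equation}\label{riccati}
\dot R=\cT R-R^2,\qquad R(0)=\kappa^{-2}I .
\end{equation}
Let $\Psi_\tau$ be the optimal linear flow from time $1-\tau/\kappa^2$ to time $1$, and set
\[
\varrho_\kappa(\tau):=\kappa^{-1}\sup_{|x|=1}\|\Psi_\tau x\|_1>0 .
\]
Both $\dot R(\tau)$ and $\E[\Psi_\tau^\top\dot R(0)\Psi_\tau]$ solve $\dot M=\cT M-RM-MR$ with the same initial value, so they are equal. By \eqref{expand}, $\dot R(0)=\kappa^{-2}\cT I-\kappa^{-4}I\ge a\kappa^{-2}I$. It follows that
\begin{equation}\label{Rprop}
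\dot R>0,\qquad\varrho_\kappa^2\le a^{-1}\Tr\dot R,\qquad0\le R\le CI .
\end{equation}
The last bound holds because $\dot R>0$ implies $\Tr R^2\le\Tr\cT R\le C\Tr R$.

\begin{lemma}\label{lem:rho}
Let $\phi(x)=\sqrt{1+|x|^2}$, $\tau\in[1,\kappa^2]$ and $t=1-\tau/\kappa^2$. There is $x_0$ for which $F_0=2$ and $F_{1/2}\ge2+c\,\varrho_\kappa(\tau)^2$, where $c>0$ depends only on $S$.
\end{lemma}

\begin{proof}
Let $x$ attain the supremum defining $\varrho=\varrho_\kappa(\tau)$, and let $x_0=rx/\kappa$. Then $F_0$ is continuous in $r$, equals $1$ at $r=0$, and is at least $r\varrho$. So $F_0=2$ for some $r\le2/\varrho$. Moreover, $\cN(X^0)^2=r^2R(\tau)x\cdot x\le Cr^2$.

Let $\chi(s)=\min(1,\kappa^2(s-t))$. The process $Z=\chi X^0$ is a controlled state with $Z(t)=0$ and $Z(1)=X^0(1)$, and its control is $\chi v^0+\chi'X^0$. Since $R$ is bounded, $\|X^0(s)\|\le Cr/\kappa$ for $s\le t+\kappa^{-2}$. Hence $\cN(Z)\le Cr\le C/\varrho$. By convexity of $\phi$,
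\[
\E[D\phi(X^0(1))\cdot X^0(1)]\ge F_0-\phi(0)=1 .
\]
Lemma~\ref{lem:gap} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

Suppose first that all the $S_j$ kill a unit vector $e$. Take $\phi(x)=e\cdot x$, $(t,x_0)=(0,0)$ and $Z(s)=se$. Then $F_0=0$, and Lemma~\ref{lem:gap} gives $F_{1/2}\ge1/18$ for every $\kappa$. So a single function $\psi$ satisfies \eqref{two} for all $\kappa$.

Otherwise \eqref{expand} holds, and $\iota\ge\iota_0>0$ by assumption. We claim that
\begin{equation}\label{claim}
\liminf_{\kappa\to\infty}\ \sup_{0\le\tau\le\kappa^2}\varrho_\kappa(\tau)>0 .
\end{equation}
Since $\varrho_\kappa\le C/\kappa$ on $[0,1]$, the claim and Lemma~\ref{lem:rho} give, for each large $\kappa$, an initial condition with $F_0=2$ and $F_{1/2}\ge2+c_0$. Here $c_0>0$ is independent of $\kappa$, so again a single $\psi$ satisfies \eqref{two}. We prove \eqref{claim} in three steps.

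\medskip\noindent\emph{Step 1: the integral of $\varrho_\kappa^2$ stays positive.} Choose $y$ so that $Y_\tau:=\Phi^\kappa(0,1-\tau/\kappa^2)y$ satisfies $\|Y_0\|_2=1$ and $\|Y_0\|_1\ge\iota_0$. By \eqref{expand}, $|y|^2\le e^{-8a\kappa^2}$. Hence
\[
\|\Psi_{\kappa^2}y\|^2\le\kappa^2R(\kappa^2)y\cdot y\to0 .
\]
The process $Y$ solves the optimally controlled equation with the additional drift $\kappa^2RY$. Variation of constants gives
\[
Y_0=\Psi_{\kappa^2}y+\int_0^{\kappa^2}\Psi_\tau R(\tau)Y_\tau\,d\tau,
\]
where $\Psi_\tau$ is independent of $Y_\tau$. By \eqref{riccati}, $\frac d{d\tau}\E[R(\tau)Y_\tau\cdot Y_\tau]=-\|R(\tau)Y_\tau\|^2$, so $\int_0^{\kappa^2}\|R(\tau)Y_\tau\|^2d\tau\le\kappa^{-2}$. Taking $L^1$ norms and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{mass}
\iota_0\le o(1)+\int_0^{\kappa^2}\kappa\varrho_\kappa(\tau)\|R(\tau)Y_\tau\|\,d\tau\le o(1)+\Big(\int_0^{\kappa^2}\varrho_\kappa^2\,d\tau\Big)^{1/2}.
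\end{equation}

\noindent\emph{Step 2: an ordered family of nonnegative rest points of \eqref{riccati} has at most $n+1$ members.} It suffices to show that two nonzero rest points $0\le R\le R'$ of the same rank are equal. They have the same kernel. Let $\vartheta\in(0,1]$ be the largest number with $\vartheta R'\le R$. There is $x\notin\ker R'$ with $Rx=\vartheta R'x$. Since $\cT$ preserves nonnegativity,
\[
0\le\cT(R-\vartheta R')x\cdot x=|Rx|^2-\vartheta|R'x|^2=(\vartheta^2-\vartheta)|R'x|^2 .
\]
Thus $\vartheta=1$ and $R=R'$.

\medskip\noindent\emph{Step 3: the integral cannot spread out.} Suppose that $\eta_\kappa:=\sup_\tau\varrho_\kappa(\tau)^2\to0$ along a sequence $\kappa\to\infty$. By \eqref{Rprop}, we can parametrize the Riccati trajectory by $u=\Tr R$. This gives increasing curves $u\mapsto R_\kappa(u)$ on uniformly bounded intervals $I_\kappa$. They are $1$-Lipschitz, because the norm of a nonnegative matrix is at most its trace. Changing variables and using \eqref{Rprop},
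\begin{equation}\label{change}
\int_0^{\kappa^2}\varrho_\kappa^2\,d\tau\le\int_{I_\kappa}\min\Big(\frac{\eta_\kappa}{\Tr\big(\cT R_\kappa(u)-R_\kappa(u)^2\big)},\frac1a\Big)du .
\end{equation}
Along a subsequence, the intervals converge and the curves converge to an increasing curve $R_\infty$. It satisfies $\Tr R_\infty(u)=u$ and $\cT R_\infty-R_\infty^2\ge0$. By Step 2, the last matrix vanishes for at most $n+1$ values of $u$, and for all other values its trace is positive. So the right side of \eqref{change} tends to zero by dominated convergence. This contradicts \eqref{mass} and proves \eqref{claim}.

\medskip
It remains to exclude a classical solution $W$. We use the induction of Delarue \cite{D02}. The control problems in \eqref{model} are convex for every $\kappa$. So equilibria coincide with solutions of the mean field system, and the adjoint process is the gradient of the value function along the optimal state. The verification argument in Appendix~\ref{app:master} therefore provides, from every initial condition, a solution with
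\begin{equation}\label{decouple}
P(s)=D_xW(s,X(s),\cL(X(s))).
\end{equation}
McKean--Vlasov FBSDEs with Lipschitz coefficients, whose forward volatility does not depend on $Q$, have a unique solution on intervals whose length depends only on the Lipschitz constants \cite[Theorem 4.24]{CD}. Since $D_xW$ is uniformly Lipschitz, backward induction over a fine partition of $[t,1]$ shows that every solution satisfies \eqref{decouple}. Its state then solves a fixed McKean--Vlasov SDE with Lipschitz coefficients, so the equilibrium is unique. This contradicts the two equilibria found above. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

(i) In Appendices~\ref{app:MFG}, \ref{app:V} and \ref{app:master}, the condition $\kappa\ge\kappa_0$ was used only through \eqref{threshold}, with $\Lambda+L^2/(2\lambda)$ in place of $\Lambda$. Choose a positive $\beta''\in(\beta',\beta)$ and take $\varepsilon(\kappa)=C\kappa^{-\beta''/2}$ in Theorem~\ref{thm:FB}. Then \eqref{threshold} holds for all large $\kappa$ and all $\Lambda\le\kappa^{\beta'}$.

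(ii) After a linear change of coordinates, the blocks are orthogonal and carry the norms of Lemma~\ref{lem:noise}. This changes $L,\lambda,\Lambda$ only by factors that depend on $S$. Let $E$ be a block that attains the minimum in \eqref{beta}. On $E$, the solution of \eqref{riccati} is $\rho(\tau)I$, where $\dot\rho=2\gamma_2\rho-\rho^2$ and $\rho(0)=\kappa^{-2}$. Hence $\rho(\tau)\le\kappa^{-2}e^{2\gamma_2\tau}$, and on $E$ the flow $\Psi_\tau$ has the law of $\exp(-\int_0^\tau\rho)\Phi(\tau)$.

Take $\tau=\gamma_2^{-1}\log\kappa$, which lies in $[1,\kappa^2]$ for large $\kappa$. Then $\int_0^\tau\rho\le1/(2\gamma_2)$, and Lemma~\ref{lem:noise}(i) gives
\[
\varrho_\kappa(\tau)\ge c\,\kappa^{-1}e^{\gamma_1\tau}=c\,\kappa^{-\beta/2}.
\]
By Lemma~\ref{lem:rho}, there is an initial condition with $F_{1/2}-F_0\ge c\kappa^{-\beta}$. So \eqref{two} holds for some $\psi$ with $\Lambda=\sup\psi'\le C\kappa^\beta$. \qed

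\end{document}
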